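\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathfrak{R}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diam}{diam}

\title{Sharp Regret Constants for Linear Partial Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
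\maketitle

\begin{abstract}
The minimax regret of stochastic linear partial monitoring with finitely many actions is known up to logarithmic and game-dependent factors. We determine it up to a factor $1+o(1)$. In every non-trivial game with a compact convex parameter set, it is asymptotic to $\Lambda n^\kappa$, where $\kappa\in\{1/2,2/3,1\}$ and $\Lambda$ is the supremum of the values of a family of local games. The constant is the same for Gaussian noise and for worst-case sub-Gaussian noise. In every non-trivial learnable game, we further construct one policy that attains both $\Lambda$ and, at all observable interior parameters, the instance-dependent constant of Graves and Lai.
\end{abstract}

\section{Introduction}

In partial monitoring \citep{rustichini}, a learner repeatedly takes an action, earns a reward that it does not see, and receives a signal. In the linear version of the model, rewards and signals are linear functions of one unknown parameter. Linear bandits, utility-based dueling bandits, feedback graphs and dynamic pricing can all be written in this way.

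\citet{klk23} proved that every such game with finitely many actions is \emph{trivial}, \emph{easy}, \emph{hard} or \emph{hopeless}, with minimax regret $0$, $\tilde\Theta(n^{1/2})$, $\tilde\Theta(n^{2/3})$ or $\Omega(n)$. Their upper bounds are attained by information-directed sampling (IDS). They exceed the lower bounds by powers of $\log n$ and by factors that depend on the game. Bounds without logarithms are available in neighbouring models \citep{ls19,digennaro}, but the game-dependent factors remain.

Our main result closes both gaps. In every non-trivial game,
\[
\R_n^*=(\Lambda+o(1))\,n^\kappa,\qquad \Lambda=\sup_{\theta\in\Theta}\Lambda_\kappa(\theta)\in(0,\infty),
\]
where $\Lambda_\kappa(\theta)$ is the value of a \emph{tangent game} at $\theta$ that does not involve the horizon (Theorem~\ref{thm:class}). For easy games this is a Brownian allocation problem among the actions that tie at $\theta$. For hard games it is a sequential decision problem in which observations are bought at the price of their gaps. We allow curved parameter sets, degenerate actions, and gaps that the feedback does not identify. When the parameter is identifiable and two actions are Pareto optimal, the constant of a hard game has a closed form (Theorem~\ref{thm:closed}).

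A policy that is tuned to the worst case can be wasteful on a fixed instance. \citet{klk23} ask whether instance optimality extends from linear bandits to other models. We show that it extends to linear partial monitoring at no cost in the leading worst-case term. One policy has worst-case regret $(1+o(1))\R_n^*$ and meets the bound of \citet{graves} at every observable interior parameter (Theorem~\ref{thm:both}). At the other interior parameters, every rate-optimal policy has regret $\Omega(n^{2/3})$. A version that does not know the horizon loses a factor of at most $4+o(1)$ in the worst case.

Our policies use near-optimal solutions of the tangent games. Unlike IDS, they are not designed to be computationally efficient. Earlier work and the origins of our techniques are discussed in Section~\ref{sec:related}.

\paragraph{Notation} We write $\|\cdot\|$ for the Euclidean norm and $\ri$ for the relative interior. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the game and on quantities that have been declared fixed, but never on $n$. Minimizers are chosen measurably.

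\section{Linear Partial Monitoring}

A game consists of actions $\A$, reward features $\phi_a\in\RR^d$, observation maps $M_a\in\RR^{m\times d}$ and a parameter set $\Theta\subset\RR^d$. The parameter $\theta\in\Theta$ is unknown. In round $t$ the learner plays $a_t$ and observes $y_t=M_{a_t}\theta+\epsilon_t$.

\begin{assumption}[Actions and Parameters]
There are $k<\infty$ actions, and $\Theta$ is compact and convex.
\end{assumption}

\begin{assumption}[Noise]\label{ass:noise}
For a known $\rho>0$ and all $u\in\RR^m$, the conditional expectation of $\exp\ip{u,\epsilon_t}$ is at most $\exp(\rho^2\|u\|^2/2)$. The conditioning is on $a_t$, the history, and the learner's randomization so far.
\end{assumption}

By \emph{Gaussian noise} we mean that the $\epsilon_t$ are independent with law $\Nor(0,\rho^2I)$. The gap of action $a$ is $\Delta_a(\theta)=\max_b\ip{\phi_b-\phi_a,\theta}$, and $\Delta_{\max}=\max_{a,\theta}\Delta_a(\theta)$. The set of optimal actions is $\A^*(\theta)$. If $N_a$ counts the plays of $a$ in $n$ rounds, the regret of a policy $\pi$ is
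\[
\R_n(\pi,\theta)=\sum_{a\in\A}\Delta_a(\theta)\,\EE_\theta[N_a].
\]
Gaps are non-negative, so cutting a policy short never increases its regret.

Let $\R_n^*=\inf_\pi\sup_\theta\R_n(\pi,\theta)$ be the minimax regret with Gaussian noise. Let $\bar\R_n^*\ge\R_n^*$ be the minimax regret when the supremum also ranges over all noise that satisfies Assumption~\ref{ass:noise}. With Gaussian noise the regret is continuous in $\theta$, so a bounded convex parameter set can be replaced by its closure.

\paragraph{Estimation} For $S\subset\A$ define the seminorm $\|u\|_S=(\sum_{a\in S}\|M_au\|^2)^{1/2}$. Consider a block of rounds in which each $a\in S$ is played $n_a$ times, with $S$ and $(n_a)$ chosen before the block starts. Let $\bar y_a$ be the average observation. The \emph{noise vector} $Z=(\sqrt{n_a}(\bar y_a-M_a\theta))_{a\in S}$ is conditionally $\rho$-sub-Gaussian and has dimension at most $D=km$. Gaussian integration gives $\EE\exp(\lambda\|Z\|^2/2\rho^2)\le(1-\lambda)^{-D/2}$ for $\lambda\in[0,1)$. Taking $\lambda=1-1/x$,
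\begin{equation}\label{eq:conc}
\PP\big[\|Z\|^2\ge2\rho^2x\big]\le x^{D/2}e^{1-x}\qquad\text{for all }x\ge1.
\end{equation}
To \emph{compute an $(S,t)$-estimate} means to play each action in $S$ for $t$ new rounds and return a minimizer $\hat\theta\in\Theta$ of $\sum_{a\in S}\|\bar y_a-M_a\hat\theta\|^2$. Projection onto a convex set is a contraction, and therefore
\begin{equation}\label{eq:est}
\|\hat\theta-\theta\|_S\le\|Z\|/\sqrt t,\qquad \EE\|\hat\theta-\theta\|_S^2\le D\rho^2/t.
\end{equation}

\paragraph{Change of Measure} Let $P$ and $Q$ be the laws of the history under Gaussian noise with observation means $(\mu_a)$ and $(\mu_a')$. Then $\mathrm{KL}(P,Q)=\sum_a\EE_P[N_a]\|\mu_a-\mu'_a\|^2/2\rho^2$. We also use Pinsker's inequality $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P,Q)/2}$ and the Bretagnolle--Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ \citep[Chapters 14 and 15]{book}.

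\section{Tangent Games}

\subsection{Local and Global Observability}

Let $\V$ be the span of $\Theta-\Theta$. An action is \emph{Pareto optimal} if its cell $\{\theta\in\Theta:\Delta_a(\theta)=0\}$ has the dimension of $\Theta$. These actions form the set $\Par$, and $\Par(\theta)=\Par\cap\A^*(\theta)$. The game is \emph{globally observable} if $\ip{\phi_a-\phi_b,u}=0$ for all $a,b\in\Par$ and all $u\in\V$ with $\|u\|_\A=0$.

Call $S\subset\A$ \emph{self-observing} if $\ip{\phi_a-\phi_b,u}=0$ for all $a,b\in S$ and all $u\in\V$ with $\|u\|_S=0$. A parameter $\theta$ is \emph{observable} if $\A^*(\theta)$ is self-observing. This holds in particular if the optimal action is unique. The game is \emph{locally observable} if every $\theta\in\ri\Theta$ is observable.

There are finitely many subsets of $\A$, so there is a $\Gamma<\infty$ such that
\begin{equation}\label{eq:gamma}
|\ip{\phi_a-\phi_b,u}|\le\Gamma\|u\|_S\qquad\text{for all self-observing }S,\ a,b\in S,\ u\in\V.
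\end{equation}
In a globally observable game we choose $\Gamma$ so that also $|\ip{\phi_a-\phi_b,u}|\le\Gamma\|u\|_\A$ for $a,b\in\Par$ and $u\in\V$.

The parameters that no policy can distinguish from $\theta$ form the \emph{fibre} $F(\theta)$. We denote by $S(\theta)$ the set of actions that are optimal on the whole fibre:
\[
F(\theta)=\{\nu\in\Theta:\|\nu-\theta\|_\A=0\},\qquad S(\theta)=\bigcap_{\nu\in F(\theta)}\A^*(\nu).
\]

\begin{lemma}\label{lem:geometry}
The following hold.
\begin{enumerate}
\item[(a)] $\Par(\theta)$ is never empty. For every action $a$ there is a distribution $q_a$ on $\Par$ such that $\sum_bq_a(b)\ip{\phi_b,\nu}\ge\ip{\phi_a,\nu}$ for all $\nu\in\Theta$. If $a\in\A^*(\theta)$, then $q_a$ is supported on $\Par(\theta)$.
\item[(b)] Let $K\subset\Theta$ be convex. A function on $\A$ that is constant on $\A^*(\nu)$ for each $\nu\in K$ is constant on $\bigcup_{\nu\in K}\A^*(\nu)$. Consequently, if the game is locally observable, then this union is self-observing for convex $K\subset\ri\Theta$, and the game is globally observable.
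\item[(c)] In a globally observable game, $|\Delta_a(\nu)-\Delta_a(\theta)|\le\Gamma\|\nu-\theta\|_\A$ for $a\in\Par$. Further, $\Par(\theta)\subset S(\theta)=\A^*(\nu)$ for all $\nu\in\ri F(\theta)$. If $\theta\in\ri\Theta$, then $S(\theta)=\A^*(\theta)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:geometry}. A game is \emph{trivial} if one action is optimal on all of $\Theta$. A non-trivial game is \emph{easy} if it is locally observable, \emph{hard} if it is only globally observable, and \emph{hopeless} otherwise. \citet{klk23} express local observability through alignment constants. In both formulations the class is determined by the growth exponent of the minimax regret, so the classes agree.

The next lemma moves a parameter slightly, without leaving $\Theta$, so that it produces prescribed observations. It is a form of the error bound of \citet{robinson} and is also proved in Appendix~\ref{app:geometry}.

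\begin{lemma}\label{lem:shift}
For every $\theta^\circ\in\ri\Theta$ there is a $\zeta>0$ such that the following hold for all $S\subset\A$ and $\nu,z\in\Theta$.
\begin{enumerate}
\item[(a)] If $\lambda\in[0,1]$ and $\|z-(1-\lambda)\nu-\lambda\theta^\circ\|_S\le\zeta\lambda$, then some $\nu'\in\Theta$ satisfies $\|\nu'-z\|_S=0$ and $\|\nu'-\nu\|\le\lambda\diam\Theta$.
\item[(b)] The distance from $\nu$ to $\{\nu'\in\Theta:\|\nu'-\theta^\circ\|_S=0\}$ is at most $\|\nu-\theta^\circ\|_S\diam\Theta/\zeta$.
\item[(c)] The Hausdorff distance between $F(z)$ and $F(\theta^\circ)$ is at most $\|z-\theta^\circ\|_\A\diam\Theta/\zeta$.
\end{enumerate}
\end{lemma}

\subsection{Rules and Values}

Fix a globally observable game and $\theta\in\Theta$, and write $S=S(\theta)$. The sets $H_r=r(\Theta-\theta)$ increase with $r>0$ to the cone of feasible directions at $\theta$. For $h\in H_r$ and $a\in S$, define the local gap
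\[
\ell_a(h)=\max_{b\in S}\ip{\phi_b-\phi_a,h}.
\]
By Lemma~\ref{lem:geometry}(a) the maximum is attained in $\Par(\theta)$, and $\sum_bq_a(b)\ell_b(h)\le\ell_a(h)$.

In the tangent game, action $a$ carries the process $Y_a(t)=tM_ah+\rho W_a(t)$, where the $W_a$ are independent standard Brownian motions in $\RR^m$. Each action has a clock that starts at zero. A \emph{rule} has a mesh $s>0$. In each step it selects an action, possibly at random, advances its clock by $s$, and observes the increment of $Y_a$. It stops adaptively after a bounded number of steps, with final clocks $(\tau_a)$. We define
\begin{align}
\Lambda_{1/2}(\theta)&=\sup_{r>0}\ \inf_{\text{rules}}\ \sup_{h\in H_r}\ \EE_h\Big[\sum_{a\in S}\tau_a\ell_a(h)\Big],\label{eq:easyvalue}\\
\Lambda_{2/3}(\theta)&=\sup_{r>0}\ \inf_{\text{rules}}\ \sup_{h\in H_r,\ \nu\in F(\theta)}\ \EE_h\Big[\sum_{a\notin S}\tau_a\Delta_a(\nu)+\ell_{\hat a}(h)\Big].\label{eq:hardvalue}
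\end{align}
In \eqref{eq:easyvalue} the rule uses only actions in $S$ and must end with $\sum_a\tau_a\ge1$. In \eqref{eq:hardvalue} it may use all actions and ends by recommending some $\hat a\in\Par(\theta)$. In both cases we call the expectation the \emph{risk}. Finally, for an arbitrary game let
\begin{equation}\label{eq:hopelessvalue}
\Lambda_1(\theta)=\min_p\max_{\nu\in F(\theta)}\sum_ap_a\Delta_a(\nu),
\end{equation}
where $p$ ranges over the distributions on $\A$.

\paragraph{Changing the Mesh} For any $s'>0$, a rule can be simulated by a rule of mesh $s'$ whose final clocks satisfy $\tau_a\le\tau_a'\le\tau_a+s'$. The simulating rule interpolates its observations by independent Brownian bridges, whose law does not depend on $h$. It advances a clock only when the original rule needs to look beyond it.

\paragraph{Policies as Rules} If $\delta Y$ is an increment of $Y_a$ over a step of mesh $s$, then $M_a\theta+\delta Y/\sqrt s$ has law $\Nor(M_a(\theta+\sqrt sh),\rho^2I)$. One step is therefore equivalent to one round of the original game with Gaussian noise. We use this equivalence in both directions.

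Suppose that $\lambda=r\sqrt s\le1$. For $h=r(\xi-\theta)\in H_r$ and $\nu\in F(\theta)$, the parameter $\theta'=(1-\lambda)\nu+\lambda\xi$ lies in $\Theta$ and has the same observation means as $\theta+\sqrt sh$. The actions in $S$ tie at both $\theta$ and $\nu$, so $\ip{\phi_b-\phi_a,\theta'}=\sqrt s\ip{\phi_b-\phi_a,h}$ for $a,b\in S$. Every policy $\pi$, viewed as a rule with $n$ steps, thus satisfies
\begin{equation}\label{eq:embed}
\R_n(\pi,\theta')\ge\sqrt s\sum_{a\in S}\EE_h[N_a]\,\ell_a(h)+\sum_{a\notin S}\EE_h[N_a]\big(\Delta_a(\nu)-O(\lambda)\big).
\end{equation}
The law of $N_a$ does not depend on $\nu$. Choosing $\nu\in\ri F(\theta)$ and using Lemma~\ref{lem:geometry}(c), we obtain for small $\lambda$ and uniformly in $h\in H_r$ that
\begin{equation}\label{eq:costly}
\sum_{a\notin S}\EE_h[N_a]=O\Big(\sup_{\theta'\in\Theta}\R_n(\pi,\theta')\Big).
\end{equation}

\subsection{Reduction to Gaussian Noise}

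The following result lets us ignore the shape of the noise. It is proved in Appendix~\ref{app:gauss}.

\begin{theorem}\label{thm:gauss}
There is a sequence $\eps_n\to0$ such that every policy $\pi$ for horizon $n$ has a \emph{conversion} $\pi'$ with the following property. For all $\theta$, all $a$, and all noise satisfying Assumption~\ref{ass:noise},
\[
\EE^{\pi'}_\theta[N_a]\le(1+\eps_n)\,\EE_\theta^{\pi,\mathrm{Gauss}}[N_a]+O(n^{1/4}).
\]
The implied constant and $\eps_n$ depend only on $k$, $m$ and $\rho$. If $\pi$ never plays outside a set $S$, then neither does $\pi'$. In particular, $\R_n^*\le\bar\R_n^*\le(1+o(1))\R_n^*+O(n^{1/4})$.
\end{theorem}

\section{Regret Bounds}

The proofs in this section use Gaussian noise. Let $U_\delta(\theta)=\{\nu\in\Theta:\|\nu-\theta\|_\A\le\delta\}$. By compactness,
\[
\omega_\theta(\delta)=\sup_{\nu\in U_\delta(\theta)}\ \min_{\bar\nu\in F(\theta)}\ \max_a|\Delta_a(\nu)-\Delta_a(\bar\nu)|\longrightarrow0\qquad\text{as }\delta\to0.
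\]
It is enough to construct policies for these neighbourhoods.

\begin{lemma}\label{lem:localize}
Let $\kappa>0$. Suppose that for every $\theta\in\Theta$ there are $\delta_\theta>0$ and policies whose regret is at most $(c+o(1))n^\kappa$ uniformly on $U_{\delta_\theta}(\theta)$. Then $\R_n^*\le(c+o(1))n^\kappa$.
\end{lemma}

\begin{proof}
Finitely many of the sets $U_{\delta_\theta/2}(\theta)$ cover $\Theta$. Compute an $(\A,\lceil\log^2n\rceil)$-estimate, select a set of the cover that contains it, and run the corresponding policy. By \eqref{eq:conc} and \eqref{eq:est}, the true parameter lies in the associated $U_{\delta_\theta}(\theta)$ with probability $1-o(1/n)$.
\end{proof}

\subsection{Globally Observable Games}

A rule for \eqref{eq:hardvalue} may observe the actions in $S$ for as long as it likes. A policy cannot imitate this, because these actions are free only on $F(\theta)$. Our policy samples them for a limited time. It then simulates their observations from a nearby parameter, whose existence is guaranteed by Lemma~\ref{lem:shift}.

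\begin{theorem}\label{thm:global}
In every globally observable game, $\lim_{n\to\infty}n^{-2/3}\R_n^*=\sup_\theta\Lambda_{2/3}(\theta)<\infty$.
\end{theorem}

\begin{proof}
Compute an $(\A,\lceil n^{2/3}\rceil)$-estimate $\hat\theta$ and commit to an action in $\Par(\hat\theta)$. Lemma~\ref{lem:geometry}(c) and \eqref{eq:est} show that $\R_n^*=O(n^{2/3})$. For the rest of the proof fix $\theta$, and let $S=S(\theta)$ and $s=n^{-2/3}$.

\emph{Lower bound.} Fix $r$ and take a policy with worst-case regret at most $\R_n^*+1$. Run it as a rule of mesh $s$, and let $a$ be its action in a uniformly random round. If $a\in S$, recommend $\hat a\sim q_a$. Otherwise recommend any action in $\Par(\theta)$. By \eqref{eq:costly}, the second case has probability $O(n^{-1/3})$. Uniformly on $H_r\times F(\theta)$, the risk is therefore at most
\[
s\sum_{a\notin S}\EE_h[N_a]\Delta_a(\nu)+\frac1n\sum_{a\in S}\EE_h[N_a]\ell_a(h)+O(n^{-1/3})\le n^{-2/3}\R_n^*+O(n^{-1/3}).
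\]
The inequality follows from \eqref{eq:embed}, multiplied by $s$, and from \eqref{eq:costly}. Since $r$ is arbitrary, $w=\Lambda_{2/3}(\theta)$ satisfies $w\le\liminf_nn^{-2/3}\R_n^*<\infty$.

\emph{Construction of a policy.} Let $\eps\in(0,1)$. After a change of mesh, for large $n$ there is a rule of mesh $s$ with risk at most $w+\eps$ on $H_{n^{1/3}}\times F(\theta)$. Evaluating the risk at a point of $\ri F(\theta)$ shows that $\EE_h\sum_{a\notin S}\tau_a\le C_1$ on $H_{n^{1/3}}$, where $C_1$ depends only on the game and $\theta$.

Fix $\theta^\circ\in\ri\Theta$. The policy has constants $B,T,J$, which are chosen below.
\begin{enumerate}
\item Compute an $(\A,\lceil\eps n^{2/3}\rceil)$-estimate $\tilde\nu$.
\item Compute an $(S,\lceil J^4n^{2/3}\rceil)$-estimate $\hat\nu$. Set $\lambda=n^{-1/3}/J$ and $z=(1-\lambda)\hat\nu+\lambda\theta^\circ$.
\item Run the rule. A step with $a\notin S$ is a real round. A step with $a\in S$ is simulated with drift $n^{1/3}M_a(z-\theta)$. Abort if $\sum_{a\notin S}\tau_a$ is about to exceed $T$.
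\item If the rule was not aborted and $n^{1/3}\Delta_{\hat a}(\tilde\nu)\le B$, commit to $\hat a$. Otherwise commit to an action in $\Par(\tilde\nu)$.
\end{enumerate}
Let the true parameter be $\nu\in U_\delta(\theta)$ and set $h=n^{1/3}(\nu-\theta)$. For small $\delta$, Lemma~\ref{lem:geometry}(c) gives $\Par(\nu)\subset\Par(\theta)$, and so $n^{1/3}\Delta_{\hat a}(\nu)=\ell_{\hat a}(h)$. Steps 1 and 2 cost at most $k(\eps\Delta_{\max}+J^4\omega_\theta(\delta))n^{2/3}+O(1)$.

\emph{Reduction to a bounded loss.} Let $X=\Gamma n^{1/3}\|\tilde\nu-\nu\|_\A$. By \eqref{eq:est}, $\EE X^2\le C_2^2$ with $C_2=\Gamma\rho\sqrt{D/\eps}$. Let $g$ be $n^{1/3}$ times the gap of the action chosen in Step 4. If $\hat a$ is accepted, then $g=\ell_{\hat a}(h)\le B+X$. If the rule finishes and $\hat a$ is rejected, then $g\le X$ and $\ell_{\hat a}(h)>B-X$. In both cases,
\[
g\le\min\{\ell_{\hat a}(h),2B\}+3X\one\{X>B/2\}.
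\]
After an abort, $g\le X$. The variable $X$ is independent of Steps 2 and 3. Hence the regret of Steps 3 and 4 is at most $(\EE G+6C_2^2/B)n^{2/3}$, where
\[
G=\sum_{a\notin S}\tau_a\Delta_a(\nu)+\min\{\ell_{\hat a}(h),2B\}\one\{\text{no abort}\}+C_2\one\{\text{abort}\}.
\]
This is a function of the history of Step 3, and $0\le G\le G_{\max}=T\Delta_{\max}+2B+C_2$.

\emph{Comparison with the tangent game.} By \eqref{eq:est} and Markov's inequality, $\|\hat\nu-\nu\|_S\le\zeta\lambda$ with probability $1-O(J^{-2})$. Condition on such an outcome of Step 2. Lemma~\ref{lem:shift}(a) provides $\nu'\in\Theta$ with $\|\nu'-z\|_S=0$ and $\|\nu'-\nu\|\le\lambda\diam\Theta$. Then $h'=n^{1/3}(\nu'-\theta)$ lies in $H_{n^{1/3}}$, and $\|h'-h\|\le\diam\Theta/J$.

The simulated steps have exactly the drift $M_ah'$. The real steps have drift $M_ah$ and total clock time at most $T$. By Pinsker's inequality, the law of Step 3 is within total variation $O(\sqrt T/J)$ of its law in the tangent game with parameter $h'$. In the tangent game, the risk bound, the Lipschitz continuity of $\ell_{\hat a}$ and Markov's inequality give
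\[
\EE_{h'}G\le w+\eps+C_1\omega_\theta(\delta)+O(1/J)+C_1C_2/T.
\]
Altogether, the regret on $U_\delta(\theta)$ divided by $n^{2/3}$ is at most
\[
w+(1+k\Delta_{\max})\eps+\frac{6C_2^2}B+\frac{C_1C_2}T+O\bigg(\frac{1+G_{\max}(1+\sqrt T)}J\bigg)+(C_1+kJ^4)\,\omega_\theta(\delta)+o(1),
\]
with an implied constant that does not depend on $\eps,B,T,J$ or $\delta$. Choose $B$ and $T$ large, then $J$ large, and finally $\delta$ small. The bound becomes $w+(2+k\Delta_{\max})\eps+o(1)$. Apply Lemma~\ref{lem:localize} and let $\eps\to0$.
\end{proof}

\subsection{Locally Observable Games}

\begin{theorem}\label{thm:local}
In every locally observable game, $\lim_{n\to\infty}n^{-1/2}\R_n^*=\sup_\theta\Lambda_{1/2}(\theta)<\infty$. Moreover, for all $\theta\in\Theta$ and $n$ there is a \emph{local policy} that plays only in $S(\theta)$ and has regret at most $\Lambda_{1/2}(\theta)\sqrt n+k\Delta_{\max}+1$ at every $\nu\in\Theta$ with $\A^*(\nu)\cap S(\theta)\ne\emptyset$.
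\end{theorem}

\begin{proof}
\emph{A bound without logarithms.} We first show that $\R_n^*=O(\sqrt n)$. Let $K_0=\ri\Theta$ and $e_j=Cn^{1/4}2^{-3j/4}$. In phase $j\ge1$, let $S_j=\bigcup_{\nu\in K_{j-1}}\A^*(\nu)$, compute an $(S_j,2^j)$-estimate $\hat\theta_j$, and set
\[
K_j=\{\nu\in K_{j-1}:\|\nu-\hat\theta_j\|_{S_j}\le e_j\}.
\]
If this set is empty, keep $K_j=K_{j-1}$. The sets $K_j$ are convex and nested, so every $S_j$ is self-observing by Lemma~\ref{lem:geometry}(b).

By continuity we may assume that the true parameter $\theta$ is in $\ri\Theta$. Say that phase $j$ fails if $\|\hat\theta_j-\theta\|_{S_j}>e_j$. By \eqref{eq:conc}, the noise vector has a bounded fourth moment. For large enough $C$, the failure probability is thus at most $2^j/n$.

Suppose that none of the phases $1,\dots,j$ fails. Then $\theta\in K_j$, and every action $a$ played afterwards is optimal for some $\nu\in K_j$. For $b\in\A^*(\theta)$, both $a$ and $b$ are in $S_j$, and \eqref{eq:gamma} gives
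\[
\Delta_a(\theta)\le\ip{\phi_b-\phi_a,\theta-\nu}\le2\Gamma e_j=:g_j.
\]
Set $g_0=\Delta_{\max}$. Only phases with $2^j\le2n$ are started. Splitting according to the first failure, the regret is at most
\[
\sum_{j\ge1:\,2^j\le2n}\Big(k2^j+n\cdot\frac{2^j}n\Big)g_{j-1}=O(\sqrt n).
\]

\emph{Lower bound.} Fix $\theta\in\Theta$ and $r$, and let $S=S(\theta)$ and $s=1/n$. Take a policy with worst-case regret at most $\R_n^*+1$. By \eqref{eq:costly}, $\sum_{a\notin S}\EE_h[N_a]=O(\sqrt n)$ on $H_r$.

Run the policy as a rule of mesh $s$, with one change. When it asks for $a\notin S$, give it an independent sample from $\Nor(M_a\theta,\rho^2I)$, and advance the clock of a fixed action in $S$ instead. This rule is admissible in \eqref{eq:easyvalue}. The relative entropy between the policy's histories without and with the change is
\[
\sum_{a\notin S}\EE_h[N_a]\frac{\|M_ah\|^2}{2\rho^2n}=O(n^{-1/2}).
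\]
The loss $\sum_{a\in S}\tau_a\ell_a(h)$ is a function of this history and is bounded on $H_r$. By Pinsker's inequality and \eqref{eq:embed}, the risk is at most $n^{-1/2}\R_n^*+O(n^{-1/4})$. Hence $\Lambda_{1/2}(\theta)\le\liminf_nn^{-1/2}\R_n^*$.

\emph{Upper bound.} Take a rule with risk at most $\Lambda_{1/2}(\theta)+n^{-1/2}$ on $H_{\sqrt n}$, and simulate it with mesh $1/n$. This gives a policy that runs for at least $n$ rounds, stays in $S$, and has $N_a\le n\tau_a+1$. If $\A^*(\nu)$ meets $S$, then $\Delta_a(\nu)=\ell_a(h)/\sqrt n$ for $a\in S$, where $h=\sqrt n(\nu-\theta)\in H_{\sqrt n}$. This proves the claim about the local policy. By Lemma~\ref{lem:geometry}(c), the claim applies on $U_\delta(\theta)$ for small $\delta$, and Lemma~\ref{lem:localize} completes the proof.
\end{proof}

\subsection{Sharp Classification of Finite Action Games}

We can now state the main result.

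\begin{theorem}[Sharp Classification]\label{thm:class}
In a trivial game, $\R_n^*=\bar\R_n^*=0$. In any other game, let $\kappa=1/2$, $2/3$ or $1$ according to whether it is easy, hard or hopeless. Then
\[
\lim_{n\to\infty}\frac{\R_n^*}{n^\kappa}=\lim_{n\to\infty}\frac{\bar\R_n^*}{n^\kappa}=\Lambda:=\sup_{\theta\in\Theta}\Lambda_\kappa(\theta)\in(0,\infty).
\]
In a hard game with Gaussian noise, every sequence of policies with worst-case regret $O(n^{2/3})$ has regret $\Omega(n^{2/3})$ at each unobservable $\theta\in\ri\Theta$.
\end{theorem}

\begin{proof}
The trivial case is immediate. By Theorem~\ref{thm:gauss} it suffices to study $\R_n^*$. Theorems~\ref{thm:global} and \ref{thm:local} give the limit in hard and easy games.

In a hopeless game, the distribution $p_a=\EE_\nu[N_a]/n$ is the same for all $\nu\in F(\theta)$, so $\R_n^*\ge n\Lambda_1(\theta)$. Sampling from a minimizer in \eqref{eq:hopelessvalue} has regret at most $n(\Lambda_1(\theta)+\omega_\theta(\delta))$ on $U_\delta(\theta)$. Lemma~\ref{lem:localize} gives the limit.

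The remaining claims follow from the usual two-point argument. Suppose that
\begin{equation}\label{eq:tie}
\theta\in\ri\Theta,\qquad a,b\in\A^*(\theta),\qquad u\in\V,\qquad\ip{\phi_a-\phi_b,u}=1.
\end{equation}
For small $\delta>0$ the points $\theta_\pm=\theta\pm\delta u$ lie in $\Theta$, and $\Delta_c(\theta_+)+\Delta_c(\theta_-)\ge\delta$ for every action $c$. We claim that
\begin{equation}\label{eq:twopoint}
\delta^2\sum_c\EE_\theta[N_c]\|M_cu\|^2\le\rho^2/4\quad\Longrightarrow\quad\max_\pm\R_n(\pi,\theta_\pm)\ge n\delta/4.
\end{equation}
Indeed, under the hypothesis each of the laws for $\theta_\pm$ is within total variation $1/4$ of the law for $\theta$. The two laws of $a_t$ then overlap in mass at least $1/2$, so the two regrets sum to at least $n\delta/2$.

In a non-trivial game, $a\mapsto\ip{\phi_a,u}$ is non-constant on $\Par$ for some $u\in\V$. Lemma~\ref{lem:geometry}(b) with $K=\ri\Theta$ yields \eqref{eq:tie} after rescaling $u$. Taking $\delta$ to be a small multiple of $n^{-1/2}$ gives $\R_n^*=\Omega(\sqrt n)$. In a hopeless game we can choose $u$ with $\|u\|_\A=0$, and a constant $\delta$ gives $\R_n^*=\Omega(n)$.

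Finally, let $\theta\in\ri\Theta$ be unobservable. Then \eqref{eq:tie} holds with $\|u\|_{\A^*(\theta)}=0$, so the sum in \eqref{eq:twopoint} is $O(\R_n(\pi,\theta))$. If the worst-case regret is at most $Bn^{2/3}$, the conclusion of \eqref{eq:twopoint} is false for $\delta=5Bn^{-1/3}$. Thus $\R_n(\pi,\theta)=\Omega(n^{2/3})$. This also shows that $\Lambda>0$ in hard games.
\end{proof}

\begin{example}[Linear and Dueling Bandits]
Non-trivial linear bandits ($M_a=\phi_a^\top$) and the dueling bandits of \citet{klk23} are easy games. Suppose that $0\in\ri\Theta$. Then $S(0)=\A$, so the local policy at $0$ is valid on all of $\Theta$. Hence $\Lambda=\Lambda_{1/2}(0)$ and $\R_n^*\le\Lambda\sqrt n+k\Delta_{\max}+1$ for every $n$. The constant depends on $\Theta$ only through $\V$.
\end{example}

\section{Extensions}

\subsection{A Closed Form for Two Pareto Optimal Actions}

With two Pareto optimal actions, \eqref{eq:hardvalue} reduces to a convex program. The dimension and the number of other actions are arbitrary. Define
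\[
c_0=3\max_{z>0}\bigg(\frac{z\tanh z}{4(1+e^{2z})^2}\bigg)^{1/3}\approx0.4885.
\]

\begin{theorem}\label{thm:closed}
Consider a hard game with $\Par=\{1,2\}$ in which $\|\cdot\|_\A$ is a norm on $\V$. Let $\psi=\phi_1-\phi_2$. Then $\Lambda=c_0(\rho q^*)^{2/3}$, where
\[
q^*=\max\big\{\ip{\psi,u}:\ \theta\in\Theta,\ u\in\V,\ \ip{\psi,\theta}=0,\ \|M_cu\|^2\le\ip{\phi_1-\phi_c,\theta}\text{ for all }c\in\A\big\}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:closed}.

\begin{example}[A Revealing Action]
Let $\theta=(x,1)$ with $x\in[-1,1]$. Two actions have rewards $\pm x/2$ and reveal nothing. A third has reward $-p<0$ and reveals $x$ with noise. Then $q^*=\sqrt p$, and $\R_n^*\sim c_0(p\rho^2)^{1/3}n^{2/3}$.
\end{example}

\subsection{Instance Optimality}

Consider an easy or hard game. Let $\theta\in\ri\Theta$ be observable and let $S=\A^*(\theta)$. For allocations $\eta\in[0,\infty)^{\A\setminus S}$, define
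\begin{gather*}
\Alt(\theta)=\{\nu\in\Theta:\|\nu-\theta\|_S=0,\ \A^*(\nu)\cap S=\emptyset\},\qquad \cost_\theta(\eta)=\max_{\nu\in F(\theta)}\sum_c\eta_c\Delta_c(\nu),\\
I(\eta)=\inf_{\nu\in\Alt(\theta)}\sum_c\eta_c\|M_c(\nu-\theta)\|^2,\qquad C(\theta)=\inf\{\cost_\theta(\eta):I(\eta)\ge2\rho^2\}.
\end{gather*}
If the feedback determines the gaps, then $\cost_\theta(\eta)=\sum_c\eta_c\Delta_c(\theta)$ and $C(\theta)$ is the constant of \citet{graves}. In general, $C(\theta)$ refers to the worst parameter in the fibre.

For $\nu\in\Alt(\theta)$, $a\in\Par(\theta)$ and $b\in\Par(\nu)$, we have $b\notin S$ and
\[
\Gamma\|\nu-\theta\|_\A\ge\ip{\phi_b-\phi_a,\nu-\theta}\ge\Delta_b(\theta).
\]
Hence $\iota=I(\one)>0$ and the program is feasible. Its feasible set is closed and convex, and its objective is convex and coercive. It therefore has a unique solution $\eta^*$ of least Euclidean norm. The lower bound is classical, and we include the short argument.

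\begin{lemma}\label{lem:gl}
Suppose the noise is Gaussian and $\R_n(\pi_n,\nu)\le n^{o(1)}$ for every $\nu\in\ri\Theta$. Then $\liminf_n\max_{\nu\in F(\theta)}\R_n(\pi_n,\nu)/\log n\ge C(\theta)$.
\end{lemma}

\begin{proof}
Assume that the limit inferior is finite. Pass to a subsequence that attains it and on which $\EE_\theta[N_c]/\log n\to\eta_c$ for all $c\notin S$. The limit equals $\cost_\theta(\eta)$. Let $\nu\in\Alt(\theta)\cap\ri\Theta$. The Bretagnolle--Huber inequality for the event $\{\sum_{a\in S}N_a<n/2\}$ gives
\[
\R_n(\pi_n,\theta)+\R_n(\pi_n,\nu)=\Omega\big(ne^{-\mathrm{KL}(\PP_\theta,\PP_\nu)}\big).
\]
Thus $\sum_c\eta_c\|M_c(\nu-\theta)\|^2\ge2\rho^2$. Any point of $\Alt(\theta)$ can be moved slightly towards $\theta$ without leaving $\Alt(\theta)$, so such $\nu$ are dense. Hence $I(\eta)\ge2\rho^2$.
\end{proof}

\paragraph{The Policy} Let $L=\log n$ and $\eps=L^{-1/8}$. The policy makes up to two attempts, $i=1,2$, to find a set of nearly optimal actions. The first is economical and the second is reliable. Attempt $i$ proceeds as follows.
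\begin{enumerate}
\item \emph{Guess.} Compute an $(\A,t_i)$-estimate $\hat\theta$, where $t_1=\lceil L^{3/4}\rceil$ and $t_2=\lceil L^2\rceil$. Let
\[
\hat S=\{a:\max_{\nu\in F(\hat\theta)}\Delta_a(\nu)\le\eps\}.
\]
Fail unless $\hat S=S(\theta')$ for some $\theta'\in\Theta$.
\item \emph{Explore.} If $i=2$, set $n_c=\lceil L^2\rceil$. If $i=1$, let
\[
\widehat\Alt=\{\nu\in\Theta:\|\nu-\hat\theta\|_{\hat S}\le\eps^2,\ \min_{a\in\hat S}\Delta_a(\nu)\ge\eps\},\quad
\hat I(\eta)=\inf_{\nu\in\widehat\Alt}\sum_c\eta_c\|M_c(\nu-\hat\theta)\|^2.
\]
Let $\hat\eta$ minimize $\cost_{\hat\theta}(\eta)+\sqrt\eps\|\eta\|^2$ over $\eta\in[0,L]^{\A\setminus\hat S}$ with $\hat I(\eta)\ge2\rho^2$. Fail if there is no such $\eta$, and otherwise set $n_c=\lceil(\hat\eta_c+\sqrt\eps)L\rceil$.

In both attempts, play each $c\notin\hat S$ for $n_c$ new rounds and let
\[
K=\Big\{\nu\in\Theta:\sum_{c\notin\hat S}n_c\|\bar y_c-M_c\nu\|^2\le2\rho^2(1+\eps)L\Big\}.
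\]
\item \emph{Monitor.} For $t=1,2,4,\dots$ with $t\le n/L^6$, compute an $(\hat S,t)$-estimate $\hat\theta_t$ and let $K_t=\{\nu\in K:\|\nu-\hat\theta_t\|_{\hat S}\le L/\sqrt t\}$. Fail as soon as $\Delta_a(\nu)>L^2/\sqrt t$ for some $a\in\hat S$ and $\nu\in K_t$.
\item \emph{Commit.} In a hard game, play any action in $\hat S$ until the end. In an easy game, run the conversion of the local policy at $\theta'$ (Theorems~\ref{thm:gauss} and \ref{thm:local}).
\end{enumerate}
If both attempts fail, run the conversion of a policy whose worst-case Gaussian regret is at most $\R_n^*+1$. We call this the fallback. For large $n$, Steps 1 to 3 take fewer than $n$ rounds in total. For small $n$ the policy is arbitrary.

\begin{theorem}\label{thm:both}
In every easy or hard game, and for all noise satisfying Assumption~\ref{ass:noise}, this policy $\pi_n$ satisfies
\begin{enumerate}
\item[(a)] $\sup_{\theta\in\Theta}\R_n(\pi_n,\theta)\le(\Lambda+o(1))n^\kappa$, and
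\item[(b)] $\R_n(\pi_n,\theta)\le(C(\theta)+o(1))\log n$ for every observable $\theta\in\ri\Theta$.
\end{enumerate}
More precisely, for such $\theta$, all $c\notin\A^*(\theta)$ and all $\delta>0$,
\begin{equation}\label{eq:excess}
\EE_\theta\big[(N_c-(\eta^*_c+\delta)\log n)^+\big]\to0.
\end{equation}
\end{theorem}

With Gaussian noise, \eqref{eq:excess} gives the bound in (b) on the whole fibre, which matches Lemma~\ref{lem:gl}. In an easy game, (b) covers all of $\ri\Theta$, including parameters with several optimal actions. In a hard game, Theorem~\ref{thm:class} shows that logarithmic regret at any further interior parameter is incompatible with (a).

\begin{proof}
Let $\mathcal E$ be the event that the true parameter $\theta$ lies in every set $K$ and $K_t$ that is formed. By \eqref{eq:conc} and \eqref{eq:est}, uniformly in $\theta$,
\[
\PP[\mathcal E^c]\le O\big(L^{D/2}e^{-(1+\eps)L}\big)+e^{-\Omega(L^2)}=o(1/n).
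\]

\emph{Part (a).} Steps 1 and 2 cost $O(L^2)$. On $\mathcal E$, passing the test at level $t$ implies that all gaps in $\hat S$ are at most $L^2/\sqrt t$. Step 3 therefore costs at most
\[
O(1)+\sum_t2kt\cdot L^2/\sqrt t=O(\sqrt n/L).
\]
If Step 4 is reached on $\mathcal E$, all gaps in $\hat S$ are $O(L^5/\sqrt n)$, so this step costs $O(L^5\sqrt n)$. In a hard game this is $o(n^{2/3})$.

In an easy game, the event $\|\hat\theta-\theta\|_\A\le\eps^2$ has probability at least $1-e^{-\Omega(L^{1/4})}$. For large $n$ it implies $\Par(\theta)\subset\hat S$, by Lemma~\ref{lem:geometry}(c). The case $\hat S\cap\A^*(\theta)=\emptyset$ thus contributes $O(L^5\sqrt n)e^{-\Omega(L^{1/4})}+o(1)=o(\sqrt n)$ to the regret of Step 4. In the opposite case, the conditional regret of Step 4 is at most $(\Lambda+o(1))\sqrt n$ by Theorems~\ref{thm:gauss} and \ref{thm:local}.

In both classes the fallback has conditional regret at most $(\Lambda+o(1))n^\kappa$. Only one of Step 4 and the fallback is executed, so (a) follows.

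\emph{Part (b).} Fix an observable $\theta\in\ri\Theta$ and let $S=\A^*(\theta)$. We may assume $S\neq\A$. Let $\Theta_S=\{\nu\in\Theta:\|\nu-\theta\|_S=0\}$. Since $S$ is self-observing, its actions have equal rewards at each point of $\Theta_S$.

Call attempt $i$ \emph{accurate} if the following hold in the steps that are executed:
\begin{itemize}
\item $\|\hat\theta-\theta\|_\A\le\eps^2$;
\item the noise vector of Step 2 satisfies $\|Z\|\le L^{1/4}$ if $i=1$, and $\|Z\|\le L^{3/4}$ if $i=2$;
\item $\|\hat\theta_t-\theta\|_{\hat S}\le L/\sqrt t$ for every $t$.
\end{itemize}
By \eqref{eq:conc}, the two attempts are inaccurate with probability at most $e^{-\Omega(L^{1/4})}$ and $e^{-\Omega(L^{3/2})}$ respectively. We show that for large $n$ an accurate attempt reaches Step 4.

\emph{The guess is correct.} By Lemma~\ref{lem:shift}(c), the Hausdorff distance between $F(\hat\theta)$ and $F(\theta)$ is $O(\eps^2)$. Hence $\hat S=S(\theta)=S$, and $|\cost_{\hat\theta}(\eta)-\cost_\theta(\eta)|=O(\eps^2)\|\eta\|$.

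\emph{The allocation converges.} Let $i=1$. By Lemma~\ref{lem:shift}(b), each $\nu\in\widehat\Alt$ is within $O(\eps^2)$ of some $\nu'\in\Theta_S$. The gaps of $S$ at $\nu'$ are at least $\eps-O(\eps^2)>0$, so $\nu'\in\Alt(\theta)$.

Conversely, let $\nu\in\Alt(\theta)$, fix $a\in S$ and take $b\in\A^*(\nu)$. Let $\nu_b$ maximize $\ip{\phi_b-\phi_a,\cdot}$ on $\Theta_S$, with value $v_b>0$. Then $(1-\eps/v_b)\nu+(\eps/v_b)\nu_b\in\widehat\Alt$. There are finitely many $b$, so this point is within $O(\eps)$ of $\nu$.

If $\Alt(\theta)$ is empty, then so is $\widehat\Alt$, and $\hat\eta=\eta^*=0$. Otherwise we have shown that $|\hat I(\eta)-I(\eta)|=O(\eps)\|\eta\|$. Also $I(\eta+x\one)\ge I(\eta)+\iota x$ for $x\ge0$. Thus $\eta^*+x\one$ is feasible in Step 2 for some $x=O(\eps)$, and
\[
\cost_{\hat\theta}(\hat\eta)+\sqrt\eps\|\hat\eta\|^2\le C(\theta)+\sqrt\eps\|\eta^*\|^2+O(\eps).
\]
By coercivity, $\hat\eta$ is bounded. Hence $I(\hat\eta)\ge2\rho^2-O(\eps)$, and $\hat\eta+x\one$ is feasible for $C(\theta)$ for some $x=O(\eps)$. It follows that $\cost_{\hat\theta}(\hat\eta)\ge C(\theta)-O(\eps)$, and then $\|\hat\eta\|^2\le\|\eta^*\|^2+O(\sqrt\eps)$. Along any sequence of accurate outcomes, every limit point of $\hat\eta$ is therefore an optimal allocation of norm at most $\|\eta^*\|$. So $\hat\eta\to\eta^*$, uniformly over accurate outcomes.

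\emph{The tests are passed.} For $t<L^3$ the threshold $L^2/\sqrt t$ exceeds $\Delta_{\max}$. Let $t\ge L^3$ and $\nu\in K_t$. Then $\|\nu-\theta\|_S\le2L/\sqrt t$, and Lemma~\ref{lem:shift}(b) gives $\nu'\in\Theta_S$ with $\|\nu'-\nu\|=O(L/\sqrt t)=O(L^{-1/2})$. Since $\nu\in K$, the triangle inequality yields
\[
\sum_{c\notin S}n_c\|M_c(\nu'-\theta)\|^2\le\Big(\sqrt{2\rho^2(1+\eps)L}+\|Z\|+O\big(\sqrt{\textstyle\max_cn_c/L}\big)\Big)^2.
\]
The right-hand side is $(2\rho^2+O(\eps))L$ if $i=1$, and $O(L^{3/2})$ if $i=2$. If $\nu'$ were in $\Alt(\theta)$, the left-hand side would be at least $(2\rho^2+\iota\sqrt\eps-O(\eps))L$ if $i=1$, and at least $\iota L^2$ if $i=2$. Hence $\nu'\notin\Alt(\theta)$, and every $a\in S$ is optimal at $\nu'$. It follows that $\Delta_a(\nu)=O(L/\sqrt t)\le L^2/\sqrt t$.

\emph{Counting the plays.} Let $c\notin S$. If the first attempt is accurate, then $N_c=t_1+n_c=(\eta_c^*+o(1))L$. On $\mathcal E$, an attempt with $\hat S\not\subset S$ fails by level $t=O(L^4)$. Therefore $N_c=O(L^4)$ on $\mathcal E$ unless the fallback is used, which requires an inaccurate second attempt. The expectation in \eqref{eq:excess} is thus at most
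\[
O(L^4)e^{-\Omega(L^{1/4})}+n\big(\PP[\mathcal E^c]+e^{-\Omega(L^{3/2})}\big)=o(1).
\]
Part (b) follows because $\sum_c\eta_c^*\Delta_c(\theta)\le C(\theta)$.
\end{proof}

\subsection{Unknown Horizon}

Restarting the policy would spoil the logarithmic bound. We reuse the observations instead, which works because the allocations converge to a single $\eta^*$.

\begin{corollary}
In the setting of Theorem~\ref{thm:both}, suppose that the noise is drawn independently in each round from a law that depends only on the action and the parameter. There is a policy that does not know the horizon, has worst-case regret at most $(4\Lambda+o(1))n^\kappa$, and satisfies Theorem~\ref{thm:both}(b).
\end{corollary}

\begin{proof}
Regard the observations of each action as an i.i.d.\ list. Let $T_j=\lceil2^{j/\kappa}\rceil$, and run $\pi_{T_1},\pi_{T_2},\dots$ in turn. Each run reads the lists from the beginning. A real round is played only when a run needs an entry that has not been seen. The counts $N_a^{(j)}$ of run $j$ have the same law as in a stand-alone run. After run $i$, action $a$ has been played $\max_{j\le i}N_a^{(j)}$ times, and at least $T_i$ real rounds have passed.

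Let $T_{i-1}<n\le T_i$. The regret is at most the sum of the regrets of the first $i$ runs, which is at most $(\Lambda+o(1))2^{i+1}\le(4\Lambda+o(1))n^\kappa$. For observable $\theta\in\ri\Theta$, $c\notin\A^*(\theta)$ and $\delta>0$,
\[
\EE\max_{j\le i}N_c^{(j)}\le(\eta_c^*+\delta)\log T_i+\sum_{j\le i}\EE\big[(N_c^{(j)}-(\eta_c^*+\delta)\log T_j)^+\big].
\]
By \eqref{eq:excess} the sum is $o(i)=o(\log n)$, and $\log T_i=\log n+O(1)$. Let $\delta\to0$.
\end{proof}

\section{Related Work}\label{sec:related}

Finite partial monitoring games were classified by \citet{bartok11} and \citet{bartok14}, and \citet{ls19} removed the last logarithmic factor. \citet{klk20} classified stochastic linear games, and \citet{klk23} added convex parameter constraints. Theorem~\ref{thm:class} sharpens the latter classification. For adversarial linear games, \citet{digennaro} obtain the rates $n^{1/2}$ and $n^{2/3}$ with interpretable constants and show that these are nearly tight in examples. The information ratio determines the exponent of the regret in adversarial finite-action games \citep{lattimore22}, and the decision-estimation coefficient gives upper and lower bounds for general model classes \citep{foster23}. None of these results identifies the leading constant.

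Reducing a minimax problem to local Gaussian experiments is the method of H\'ajek and Le Cam \citep{hajek}. Brownian limits for the minimax two-armed bandit were studied by \citet{bather} and \citet{kolnogorov}. Diffusion limits of bandit experiments are developed by \citet{kuang} and \citet{adusumilli21}, who also treats non-Gaussian rewards. The problem \eqref{eq:hardvalue} is a sequential design problem in the tradition of \citet{wald} and \citet{chernoff}. \citet{adusumilli22} solved its minimax version for two treatments. The scalar saddle point behind $c_0$ is his, up to scaling, and our reduction to it uses the duality of \citet{elfving}. What we add is the passage from local experiments to the global minimax regret of an arbitrary finite-action linear game. The confidence levels in the proof of Theorem~\ref{thm:local} follow the idea of MOSS \citep{moss}. The proof of Theorem~\ref{thm:gauss} adapts the Lindeberg method with variance completion, as used for martingales by \citet{bolthausen}.

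The instance-dependent lower bound is due to \citet{graves}. Matching policies were given for finite partial monitoring by \citet{komiyama}, for linear bandits by \citet{ls17}, and for general models with observed rewards by \citet{dong}. They assume a unique optimal action, and Steps 1 and 2 of our policy follow the estimate-then-test scheme of the last two papers. Instance optimality has been combined with the minimax order for multi-armed bandits \citep{menard}, and with the minimax order up to logarithms for linear bandits \citep{klvs}. Theorem~\ref{thm:both} covers partial monitoring, allows ties, and retains the exact worst-case constant.

\section{Conclusion}

We determined the first-order asymptotics of the minimax regret in all finite-action linear partial monitoring games with a compact convex parameter set. In easy and hard games, one policy attains this constant together with the optimal instance-dependent constant at all observable interior parameters.

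Several questions remain. Our proofs give no rate for the $o(1)$ terms, and we do not know whether an efficient variant of IDS can attain $\Lambda$. For a specific non-Gaussian noise, such as the multinomial noise of finite partial monitoring, $\Lambda$ is only an upper bound on the leading constant. Sharp constants for general continuous action sets are not addressed here.

\appendix

\section{Geometric Lemmas}\label{app:geometry}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
(a) The lower-dimensional cells are nowhere dense in $\Theta$. The union of the Pareto cells is thus dense and closed, so it equals $\Theta$. Consequently $\min_{\nu\in\Theta}\max_q\sum_{b\in\Par}q(b)\ip{\phi_b-\phi_a,\nu}\ge0$, and the minimax theorem gives $q_a$. The claim on the support follows by evaluating at $\theta$.

(b) If $\nu'$ is close to $\nu$, then $\A^*(\nu')\subset\A^*(\nu)$. The common value of the function on $\A^*(\nu)$ is therefore locally constant in $\nu$, and so it is constant on the connected set $K$. For the second claim, apply this to $a\mapsto\ip{\phi_a,u}$, where $u\in\V$ is annihilated by $M_a$ for every $a$ in the union. For $K=\ri\Theta$ the union contains $\Par$, which gives global observability.

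(c) The Lipschitz bound follows from $\Delta_a(\theta)=\max_{b\in\Par}\ip{\phi_b-\phi_a,\theta}$. It implies that every action in $\Par(\theta)$ is optimal on all of $F(\theta)$. Every gap is then a non-negative affine function on $F(\theta)$. Such a function vanishes identically if it vanishes at a relative interior point. Finally, $\theta\in\ri\Theta$ implies $\theta\in\ri F(\theta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
(a) For $\lambda=0$ take $\nu'=\nu$. Otherwise let $u=z-(1-\lambda)\nu-\lambda\theta^\circ\in\V$. Let $u'$ be the shortest vector in $\V$ with $\|u'-u\|_S=0$. Then $\|u'\|\le C\|u\|_S$ for a constant $C$ that depends only on the game. For small $\zeta$ we have $\theta^\circ+u'/\lambda\in\Theta$, and $\nu'=(1-\lambda)\nu+\lambda(\theta^\circ+u'/\lambda)$ has both properties.

(b) Apply (a) with $z=\theta^\circ$ and $\lambda=\min\{1,\|\nu-\theta^\circ\|_S/\zeta\}$.

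(c) Points of $F(z)$ are close to $F(\theta^\circ)$ by (b). For $\nu\in F(\theta^\circ)$, apply (a) with $S=\A$ and $\lambda=\|z-\theta^\circ\|_\A/\zeta$. If this number exceeds one, the claim is trivial.
\end{proof}

\section{Additional Proofs}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

A bound in total variation of the usual central limit order is too weak for our purpose, because an exceptional event may cost regret of order $n$. We prove a multiplicative bound instead.

\begin{lemma}\label{lem:block}
Fix $\sigma>\rho$. Let $y_j=\mu+\epsilon_j$, $j\le N$, be consecutive observations of one action, with mean $\bar y$ and covariance $\hat\Sigma=\frac1N\sum_j(y_j-\bar y)(y_j-\bar y)^\top$. Draw $\tilde y\sim\Nor(\bar y,(\sigma^2I-\hat\Sigma)/N)$ if this covariance is positive definite, and set $\tilde y=\bar y$ otherwise. If $N\ge N_0(\rho,\sigma,m)$, then conditionally on the past there is an event $\mathcal G$ with $\PP[\mathcal G]\ge1-N^{-8}$ such that
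\[
\PP[\{\tilde y\in E\}\cap\mathcal G]\le(1+N^{-1/3})\,\Nor(\mu,\sigma^2I/N)(E)\qquad\text{for all Borel sets }E.
\]
\end{lemma}

\begin{proof}
In this proof $L=\log N$, and \emph{negligible} means smaller than every negative power of $N$. Let
\[
\xi_j=\epsilon_j/\sqrt N,\qquad X_i=\sum_{j\le i}\xi_j,\qquad V_i=\sigma^2I-\sum_{j\le i}\xi_j\xi_j^\top.
\]
Then $\sigma^2I-\hat\Sigma=V_N+X_NX_N^\top/N$. When this matrix is positive definite, it is the conditional covariance of $\sqrt N(\tilde y-\mu)$, whose conditional mean is $X_N$.

Let $\mathcal G_i$ be the event that $\|\epsilon_j\|\le L$, $\|X_j\|\le L$ and $V_j\succeq\frac12(\sigma^2-\rho^2)I$ for all $j\le i$. The complement of $\mathcal G_N$ has negligible probability. For the first two conditions this is the sub-Gaussian tail bound. For the third, note that $V_j\succeq V_N$, and that $\epsilon_j$ has conditional mean zero and conditional covariance at most $\rho^2I$. Now apply Azuma's inequality to the entries of $\epsilon_j\epsilon_j^\top\one\{\|\epsilon_j\|\le L\}$. It follows that the complement of $\mathcal G=\mathcal G_N\cap\{\sqrt N\|\tilde y-\mu\|\le L^2\}$ also has negligible probability.

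Let $\varphi_V$ be the density of $\Nor(0,V)$. Fix $z$ with $\|z\|\le L^2$ and let $p_i=\varphi_{V_i}(z-X_i)\one_{\mathcal G_i}$. On $\mathcal G_{i-1}$, define $\beta=\xi_i^\top V_{i-1}^{-1}(z-X_{i-1})$ and $\gamma=\xi_i^\top V_{i-1}^{-1}\xi_i$. If $\|\epsilon_i\|\le L$, then $\beta=O(L^3N^{-1/2})$ and $\gamma=O(L^2/N)$. The rank-one update formulas for the inverse and the determinant give
\begin{align*}
\frac{\varphi_{V_i}(z-X_i)}{\varphi_{V_{i-1}}(z-X_{i-1})}
&=(1-\gamma)^{-1/2}\exp\Big(\beta-\frac\gamma2-\frac{(\beta-\gamma)^2}{2(1-\gamma)}\Big)\\
&=\exp\big(\beta-\beta^2/2+O(L^9N^{-3/2})\big)=1+\beta+O(L^9N^{-3/2}).
\end{align*}
Since $\beta$ has conditional mean zero, the conditional mean of $\beta\one\{\|\epsilon_i\|\le L\}$ is negligible. Hence $\EE p_i\le(1+O(L^9N^{-3/2}))\EE p_{i-1}$, and by induction
\[
\EE p_N\le(1+O(L^9N^{-1/2}))\,\varphi_{\sigma^2I}(z).
\]
On $\mathcal G_N$, adding $X_NX_N^\top/N$ to $V_N$ does not decrease the determinant and changes the exponent of the density at $z-X_N$ by $O(L^6/N)$. Integrating over $z\in\sqrt N(E-\mu)$ with $\|z\|\le L^2$ proves the claim.
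\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Fix $\eps\in(0,1)$ and let $n$ be large. Set
\[
\sigma^2=(1+\eps)\rho^2,\qquad b_j=\lceil(1+\eps)^{j-1}n^{1/4}\rceil,\qquad l_j=\lceil(1+\eps)b_j\rceil.
\]
The conversion runs $\pi$ on synthetic observations, which it keeps in one buffer per action. When $\pi$ asks for $a$ and finds its buffer empty for the $j$th time, the conversion plays $a$ for $l_j$ rounds and forms $\tilde y$ as in Lemma~\ref{lem:block}. It adds independent Gaussian noise of covariance $(\rho^2/b_j-\sigma^2/l_j)I$. It then fills the buffer with $b_j$ vectors, drawn from the conditional law of an i.i.d.\ $\Nor(\mu,\rho^2I)$ sample given that its average equals this value. This conditional law does not depend on $\mu$. If $\tilde y$ had law $\Nor(M_a\theta,\sigma^2I/l_j)$, the buffer would contain exact Gaussian observations.

For the analysis, continue the process until $\pi$ has made $n$ requests, using Gaussian noise after round $n$. This takes at least $n$ real rounds and can only increase the counts. Let $\tilde N_a$ be the number of requests for $a$. If exactly $j\ge1$ blocks of $a$ are played, then $\tilde N_a\ge\sum_{i<j}b_i$. Moreover $b_j\le\eps\sum_{i<j}b_i+n^{1/4}+1$ and $l_i\le(1+2\eps)b_i$. Therefore
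\[
N_a\le(1+2\eps)\big((1+\eps)\tilde N_a+n^{1/4}+1\big).
\]
There are $O(\log n)$ blocks, each of length at least $n^{1/4}$. Apply Lemma~\ref{lem:block} conditionally to each block, from the last to the first. Outside an event of probability $O(n^{-2}\log n)$, the law of the synthetic history is at most $(1+n^{-1/12})^{O(\log n)}=1+o(1)$ times its law under Gaussian noise. Thus $\EE\tilde N_a\le(1+o(1))\EE_\theta^{\pi,\mathrm{Gauss}}[N_a]+o(1)$. All bounds are uniform in $\pi$, $\theta$ and the noise, so we may let $\eps$ tend to zero sufficiently slowly with $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

\begin{proof}
\emph{A scalar saddle point.} Let $f(z)=\tanh(z)/z$, $g(z)=z/(1+e^{2z})$ and
\[
Q(\gamma,x)=\frac\gamma x\tanh(\gamma x)+\frac x{1+e^{2\gamma x}}=\gamma^2f(\gamma x)+\frac{g(\gamma x)}\gamma.
\]
Let $z_*$ maximize $fg^2$ on $(0,\infty)$, and set $\gamma_*=(g(z_*)/2f(z_*))^{1/3}$ and $x_*=z_*/\gamma_*$. Both partial derivatives of $\gamma^2f(z)+g(z)/\gamma$ vanish at $(\gamma_*,z_*)$. So $(\gamma_*,x_*)$ is a critical point of $Q$, and its value is $c_0$. In terms of $\alpha=1/(1+e^{2\gamma x})$,
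\begin{equation}\label{eq:Qalpha}
Q(\gamma,x)=\frac{1-2\alpha}{2x^2}\log\frac{1-\alpha}\alpha+x\alpha,
\end{equation}
which is convex in $\alpha\in(0,1)$. Hence $Q(\gamma,x_*)\ge c_0$ for all real $\gamma$.

Next, we have
\begin{gather*}
f(z)=\sum_{j\ge1}\frac2{z^2+(j-\frac12)^2\pi^2},\qquad g''(z)=-\frac{1-z\tanh z}{\cosh^2z},\\
g'(z)=\tfrac12(1-\tanh z)\big(1-z(1+\tanh z)\big).
\end{gather*}
Both $f$ and $g$ are therefore concave on $(0,0.9]$ and have negative derivatives on $[0.9,\infty)$. A critical point of $Q(\gamma_*,\cdot)$ is thus a global maximum, and $Q(\gamma_*,x)\le c_0$ for all $x>0$.

\emph{Reduction to ties.} Here $F(\theta)=\{\theta\}$. If $\ip{\psi,\theta}\ne0$, then $\Par(\theta)$ is a singleton and $\Lambda_{2/3}(\theta)=0$. If $\ip{\psi,\theta}=0$, a recommendation has loss $|\ip{\psi,h}|$ when it is wrong and zero otherwise. For such a tie, define
\[
q(\theta)=\max\{\ip{\psi,u}:u\in\V,\ \|M_cu\|^2\le\Delta_c(\theta)\text{ for all }c\}.
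\]
This function is concave and non-negative on the set of ties, and its maximum is $q^*$. The game is non-trivial, so there is a tie in $\ri\Theta$. Hence $q^*$ is also the supremum over interior ties.

\emph{Lower bound.} Let $\theta\in\ri\Theta$ be a tie with $q=q(\theta)>0$, attained by $u$. Let $y=x_*(\rho^2/q)^{1/3}$. For large $r$, both $h=\pm yu$ lie in $H_r$. Given a rule, let $\alpha$ be its error probability and $\bar c$ its expected sampling cost, both averaged over the two signs.

Since $\|M_cu\|^2\le\Delta_c(\theta)$, the average of the two relative entropies between the laws is at most $2y^2\bar c/\rho^2$. By data processing and joint convexity, this average is at least $(1-2\alpha)\log\frac{1-\alpha}\alpha$. By \eqref{eq:Qalpha}, the average risk satisfies
\[
\bar c+yq\alpha\ge(\rho q)^{2/3}\inf_\gamma Q(\gamma,x_*)=c_0(\rho q)^{2/3}.
\]

\emph{Upper bound.} Let $\theta$ be any tie, let $\delta>0$, and set $d_c=\sqrt{\Delta_c(\theta)+\delta}$. Define $q_\delta$ like $q(\theta)$, with the constraints $\|M_cu\|\le d_c$. By compactness, $q_\delta\to q(\theta)$ as $\delta\to0$. By the Hahn--Banach theorem there are $w_c\in\RR^m$ such that $\ip{\psi,u}=\sum_c\ip{w_c,M_cu}$ on $\V$ and $\sum_cd_c\|w_c\|=q_\delta$.

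Run clock $c$ at speed $p_c=\|w_c\|/(d_cq_\delta)$. The cost per unit time is at most one, and
\[
X(t)=\sum_{c:\,w_c\ne0}\ip{w_c,Y_c(p_ct)}/p_c
\]
is a Brownian motion with drift $\ip{\psi,h}$ and volatility $\sigma=\rho q_\delta$. Stop when $|X|$ reaches $\gamma_*\sigma^{4/3}$, and recommend according to its sign. Let $x=|\ip{\psi,h}|\sigma^{-2/3}$. By the standard exit formulas, the expected time is $\sigma^{2/3}(\gamma_*/x)\tanh(\gamma_*x)$ and the error probability is $1/(1+e^{2\gamma_*x})$. The risk is therefore at most $\sigma^{2/3}Q(\gamma_*,x)\le c_0\sigma^{2/3}$, where $x=0$ is understood as a limit.

To obtain a rule, use a fine mesh with Brownian bridge interpolation, and stop at a large deterministic time if $X$ has not exited. The expected exit time and the loss are bounded on $H_r$, so the additional risk can be made arbitrarily small. Letting $\delta\to0$ gives $\Lambda_{2/3}(\theta)\le c_0(\rho q(\theta))^{2/3}$.
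\end{proof}

\end{document}
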